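# Smaller Automata and Parametric Controller Synthesis for Timeline-based Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Timeline-based games model the control of interacting components, governed by temporal rules, in a nondeterministic environment. When all time bounds are given, a controller can be synthesized in doubly exponential time from a deterministic automaton for the rules. We strengthen this result in two ways, over discrete time.

First, we build an automaton with $2^{\mathrm{poly}\cdot(N+2^k)}$ states, where $N$ is the largest constant in the rules and $k$ is the largest number of disjuncts in a rule. The exponent is optimal up to its polynomial factor.

Second, we let bounds be parameters, assuming that all occurrences of a parameter favour the same player. Parameters may be quantified with arbitrary alternation. If the free ones all favour one player, then a finite description of *all* solutions, with controllers for them, is still computable in doubly exponential time. In particular, so are all Pareto-optimal deadlines of the controller. Neither assumption can be dropped.

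## 1 Introduction

Timeline-based planning describes a system through state variables, whose histories are tied together by *synchronization rules*. The approach comes from the scheduling of space operations [14]. Over discrete time, plan existence is EXPSPACE-complete [8], and it is PSPACE-complete when only the order of events is constrained [5].

Gigante et al. [9] added an adversarial environment and proved that finding the winner of the resulting *timeline-based games* is 2EXPTIME-complete. Acampora et al. [1, 2] addressed the synthesis of controllers, by means of a deterministic automaton of doubly exponential size. Della Monica, Montanari and Sala [6] obtained singly exponential automata for a qualitative, disjunction-free fragment, and showed that disjunctions rule out such a bound.

Two questions remain. The first is how large the automaton has to be. The estimate in [1] has $N^{L^2}$ in the exponent, where $N$ is the largest constant and $L$ is the length of the longest quantifier prefix. The second is what to do when the bounds are unknown. A designer may want the best deadlines that can be met, or may ask whether every bound on the delays of the environment allows some deadline. Trying values one by one is not a satisfactory answer. The best deadline can be doubly exponential, and for a single such value the estimate in [1] is triply exponential.

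This paper answers both questions.

- Without parameters, the automaton and the synthesis time are bounded by $2^{\mathrm{poly}\cdot(N+2^k)}$, where $k$ is the largest number of disjuncts in a rule. For automata, this exponent is optimal up to the polynomial factor (Theorems 1 and 2).
- Suppose that each parameter favours one player, and that the unquantified parameters all favour the same one. Then all solutions, and controllers for them, are computable in doubly exponential time, for any quantifier prefix (Theorem 3). The synthesis problem of [1] is the case with no parameters.
- Doubly exponential time is unavoidable, and both assumptions are needed (Theorem 4).

To our knowledge, parameters have not been studied in timeline-based games, but we borrow from their study elsewhere. Separating lower-bound from upper-bound parameters goes back to parametric LTL [3] and timed automata [10]. Our *ticks* are the alternating colours of Kupferman, Piterman and Vardi [13]. Zimmermann [18] combines colours with numerical values, and two colours are used for assume-guarantee problems in [11]. For Prompt-LTL, Tentrup et al. [16] approximate one optimal bound within a factor of two in doubly exponential time, and Fijalkow et al. [7] solve assume-guarantee synthesis. Our separation of small values from large ones is in the style of Rackoff [15].

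The main new ingredient is an analysis of partially matched rules. As is familiar for monotone constraints [12], they are closed under minimum and maximum. We use this to show that few pending obligations need to be remembered. The automaton then grows only polynomially with the values of one-sided parameters.

Section 2 presents the games and their parametric version. Section 3 builds the automaton, Section 4 applies it to synthesis, and Section 5 concludes.

## 2 Timeline-based games

We follow the framework of [9], as presented in [1]. Constants are written in binary. Each occurrence of $\mathrm{poly}$ stands for some fixed polynomial in the size of the input.

### 2.1 State variables, plans, synchronization rules

A *state variable* $x$ has a finite set $V_x$ of values. A function $T_x$ lists the values that may follow each value, and a function $D_x$ gives each value a minimum and a maximum duration. Each value is tagged as controllable or uncontrollable. The *actions* $\mathsf{start}(x,v)$ and $\mathsf{end}(x,v)$ delimit *tokens*, the intervals in which $x$ holds $v$. A token is *open* until it ends, and *complete* afterwards.

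**Definition 1 (Partial plan).** A *partial plan* is a possibly empty word $A_0\cdots A_{\ell-1}$ of sets of actions such that:

1. $A_0$ starts one token on each variable and ends none;
2. for $t>0$ and each variable $x$, either $A_t$ has no action on $x$, or it ends the open token of $x$ and starts one new token on $x$. The new token may be missing only if $t=\ell-1$.

The plan is *consistent* if successive values respect $T_x$ and complete tokens respect $D_x$.

These are the event sequences of [1], with a delay $\delta$ spelled out by $\delta-1$ empty letters. An automaton for our words thus gives one for event sequences, with the same states.

A *synchronization rule* has the form
$$a_0[x_0=v_0]\to\mathcal E_1\lor\dots\lor\mathcal E_k\qquad\text{or}\qquad\top\to\mathcal E_1\lor\dots\lor\mathcal E_k .$$
Rules of the second form are *triggerless*. Each *statement* $\mathcal E_i$ has the form $\exists a_1[x_1=v_1]\cdots a_j[x_j=v_j].\,\mathcal C$. Its *terms* are $\mathsf{start}(a)$ and $\mathsf{end}(a)$ for each of its token names $a$, including $a_0$ if present. The clause $\mathcal C$ is a conjunction of *atoms* $T\le_{[l,u]}T'$ between terms, with $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$. We abbreviate $\le_{[0,\infty]}$ by $\le$ and $\le_{[0,0]}$ by $=$.

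**Definition 2 (Satisfaction).** A *match* of a statement in a partial plan is a function $f$ from terms to positions such that:

1. the two terms of each name $a[x=v]$ go to the endpoints of a complete token of $x$ with value $v$;
2. $l\le f(T')-f(T)\le u$ for each atom $T\le_{[l,u]}T'$.

A *trigger* of a rule is a position containing $\mathsf{start}(x_0,v_0)$. The rule holds if for every trigger $s$ some statement has a match with $f(\mathsf{start}(a_0))=s$. A triggerless rule holds if some statement has a match. A partial plan *satisfies* a set of rules if it is consistent and all the rules hold.

From now on, $N\ge2$ bounds the finite constants in atoms, $k$ bounds the number of statements in a rule, and $m$ bounds the number of terms of a statement.

### 2.2 The game

A *timeline-based game* is a tuple $G=(\mathsf{SV}_C,\mathsf{SV}_E,\mathcal S,\mathcal D)$. It consists of the variables of the controller, Charlie, those of the environment, Eve, the *system rules* $\mathcal S$, and the *domain rules* $\mathcal D$. The players extend the empty plan in rounds.

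- If some variable has no open token, the round is a *starting round*. Charlie, and then Eve, start a token on each such variable of their own. A player with nothing to start passes. The actions join the last letter, or form $A_0$ in the first round.
- Otherwise it is an *ending round*. Charlie either ends a nonempty set of controllable tokens one time unit later, or plays $\mathsf{wait}(\delta)$. Eve then ends a possibly empty set of uncontrollable tokens. She does so at the same instant in the first case, and after a delay of her choice between $1$ and $\delta$ in the second.

The *plans of a play* are the empty plan and the outcomes of its rounds. A strategy chooses moves from the current plan and, for Eve, from Charlie's pending move.

**Definition 3 (Winning strategy).** A strategy of Eve is *admissible* if, against every strategy of Charlie, some plan of the play satisfies $\mathcal D$. A strategy of Charlie is *winning* if, against every admissible strategy, some plan of the play satisfies $\mathcal S$.

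Call a play *good* if one of its plans satisfies $\mathcal S$ or none satisfies $\mathcal D$. This is the usual reading of an assumption as an implication [4]. A plan that fails $\mathcal D$ does not settle the play, since a longer one may satisfy $\mathcal D$. For this reason we do not use the reachability objective of [1].

In the *unit game*, the only wait allowed is $\mathsf{wait}(1)$. There the current plan determines all earlier moves, so strategies may freely use memory.

**Lemma 1.** *A strategy of Charlie in the unit game under which all plays are good is winning. If Eve has a strategy in the unit game under which no play is good, then Charlie has no winning strategy.*

*Proof.* Against an admissible strategy some plan satisfies $\mathcal D$, so in a good play some plan satisfies $\mathcal S$. For the second claim, let Eve answer every $\mathsf{wait}(\delta)$ as she would answer $\mathsf{wait}(1)$. Every resulting play has a plan satisfying $\mathcal D$ and none satisfying $\mathcal S$. Her strategy is therefore admissible and defeats every strategy of Charlie. ∎

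### 2.3 Parameters

In a *parametric game*, a bound of an atom may be a parameter. A *valuation* $\nu$ maps parameters to natural numbers, and $\|\nu\|$ is its largest value, or $0$ if it is empty. Substituting $\nu$ for all parameters gives an ordinary game $G(\nu)$.

**Definition 4 (Polarized game).** Charlie *owns* a parameter if it occurs only as an upper bound in $\mathcal S$ and as a lower bound in $\mathcal D$. Eve owns it if it occurs only as a lower bound in $\mathcal S$ and as an upper bound in $\mathcal D$. A game is *polarized* if every parameter has an owner.

Constants are unrestricted, and an atom may have parameters as both of its bounds. Raising a parameter of Charlie, or lowering one of Eve, weakens $\mathcal S$ and strengthens $\mathcal D$. It therefore preserves every winning strategy. We call this property *monotonicity*.

**Definition 5 (Query).** A *query* is a formula $\Phi=Q_1p_1\cdots Q_jp_j\,\mathsf{win}$, where the $p_i$ are distinct parameters and each $Q_i\in\{\exists,\forall\}$ ranges over $\mathbb N$. The predicate $\mathsf{win}$ says that Charlie has a winning strategy for the given values. The remaining parameters are *free*.

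For example, consider a system rule and a domain rule, respectively:
$$a[x=\mathsf{Measure}]\to\exists b[x=\mathsf{Send}].\ \mathsf{end}(a)\le_{[0,p]}\mathsf{start}(b),$$
$$a[y=\mathsf{Blackout}]\to\mathsf{start}(a)\le_{[0,q]}\mathsf{end}(a).$$
Charlie owns $p$ and Eve owns $q$. The query $\forall q\,\exists p\,\mathsf{win}$ asks whether bounded blackouts always allow some delivery deadline. The query $\exists p\,\mathsf{win}$ describes the blackout lengths that can be tolerated.

## 3 A deterministic automaton for timeline-based planning

We attach to each plan a short summary that determines which continuations satisfy the rules. The summaries will be the states of the automaton.

Section 4 needs two ways of interpreting a parameter, so we provide both here. A *reading* $(\nu,\kappa)$ consists of a list $\kappa=(P_1,\dots,P_r)$ of disjoint sets of parameters and a valuation $\nu$ of all other parameters. Each letter now also carries a set of *ticks* from $\{1,\dots,r\}$. Let $\lambda_0(t)=t$. For $i\geq1$, let $\lambda_i(t)$ count the positions up to $t$ that carry tick $i$.

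Under a reading, an atom $T\le_{[l,u]}T'$ requires $f(T)\le f(T')$. It also imposes a *lower inequality* for $l$ and, unless $u=\infty$, an *upper inequality* for $u$:
$$\lambda_i(f(T'))-\lambda_i(f(T))\ge c,\qquad\qquad\lambda_i(f(T'))-\lambda_i(f(T))\le c .$$
For a constant or a parameter valued by $\nu$, we take $i=0$ and let $c$ be its value. For a parameter in $P_i$, we use $\lambda_i$, with $c=2$ in a lower inequality and $c=1$ in an upper one. The condition $f(T)\le f(T')$ counts as a further lower inequality.

Inequalities that come from $\nu$ are *variable*. The others are *fixed*, and have $c\le N$. The reading is *one-sided* if in each rule the variable inequalities are all upper or all lower. We then speak of an *upper rule* or a *lower rule*. Rules with no variable inequality count as upper.

Fix a one-sided reading and put $B=\|\nu\|$. Without parameters, $r=B=0$ and the semantics is that of Definition 2.

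### 3.1 Partial matches

Let $w$ be a partial plan of length $\ell\ge1$. The next notion plays the role of the matching structures of [1]. The value $\infty$ means "after $w$".

**Definition 6 (Partial match).** A *partial match* of a statement in $w$ is a function $f$ from its terms to $\{0,\dots,\ell-1,\infty\}$ such that:

- **(M1)** for each name $a[x=v]$, either both terms go to $\infty$, or they go to the endpoints of a token of $x$ with value $v$, where an open token ends at $\infty$;
- **(M2)** for each lower inequality from $T$ to $T'$, if $f(T')<\infty$ then $f(T)<\infty$ and the inequality holds;
- **(M3)** each upper inequality from $T$ to $T'$ with $f(T)<\infty$ holds with $\min(f(T'),\ell-1)$ in place of $f(T')$.

A match in an extension $wz$ becomes a partial match in $w$ when the positions in $z$ are replaced by $\infty$. We call this its *truncation*.

**Lemma 2.** *The partial matches of a statement are closed under pointwise minimum and maximum.*

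*Proof.* Each condition concerns a pair of values. The pairs allowed by (M1) form a chain, because the tokens of a variable do not overlap.

A pair allowed by (M2) stays allowed if its first component decreases or its second increases. The minimum of two pairs is obtained from the one with the smaller second component by decreasing its first. The maximum is obtained from the one with the larger first component by increasing its second. The argument for (M3) is the same with the components exchanged. ∎

Let $\mathrm{age}_i(t)=\lambda_i(\ell-1)-\lambda_i(t)$ and $\mathrm{age}_i(\infty)=-1$. The *type* and the *stamp* of $f$ are the vectors
$$\theta(f)=\big(\min(\mathrm{age}_i(f(T)),N+1)\big)_{T,\ 0\le i\le r},\qquad \mathrm{st}(f)=\big(\min(\mathrm{age}_0(f(T)),B+1)\big)_T .$$
Each component is a nonincreasing function of a single value $f(T)$. Intuitively, the type is what the fixed inequalities need to know, and the stamp is what the variable ones need.

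Fix a rule. For a statement $\mathcal E$, let $\Theta_{\mathcal E}$ be the set of types of its partial matches. If $s$ is a trigger in $w$ or $s=\infty$, let $\mathrm{PM}_{\mathcal E}(s)$ be the set of partial matches with $f(\mathsf{start}(a_0))=s$. A triggerless rule has no triggers, and we put all partial matches in $\mathrm{PM}_{\mathcal E}(\infty)$.

We say that $\mathcal E$ is *alive* at $s$ if $\mathrm{PM}_{\mathcal E}(s)$ is nonempty. By Lemma 2, this set then has a least element $\mathrm{lo}(s)$ and a greatest element $\mathrm{hi}(s)$. The pair of their types is the *box* of $\mathcal E$ at $s$. The *support* of $s$ is the set of all pairs $(\mathcal E,\theta(f))$ with $f\in\mathrm{PM}_{\mathcal E}(s)$.

**Lemma 3.** *Let $\mathcal E$ be alive at $s$.*

1. *If $\mathcal E$ is alive at $s'>s$, then $\mathrm{lo}(s)\le\mathrm{lo}(s')$ and $\mathrm{hi}(s)\le\mathrm{hi}(s')$.*
2. *The types occurring in $\mathrm{PM}_{\mathcal E}(s)$ are exactly the elements of $\Theta_{\mathcal E}$ that lie componentwise between the two types of the box.*

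*Moreover, the triggers of the rule have at most $2^k\big(2km(r+1)(N+2)+1\big)$ different supports.*

*Proof.* The minimum of $\mathrm{lo}(s)$ and $\mathrm{lo}(s')$ belongs to $\mathrm{PM}_{\mathcal E}(s)$, so it is at least $\mathrm{lo}(s)$. Dually, the maximum of $\mathrm{hi}(s)$ and $\mathrm{hi}(s')$ belongs to $\mathrm{PM}_{\mathcal E}(s')$. This gives item 1.

In item 2, one inclusion holds because types are monotone. For the other, let $f$ be any partial match whose type lies in the box, and put
$$g=\max(\mathrm{lo}(s),\min(f,\mathrm{hi}(s))).$$
By Lemma 2, $g\in\mathrm{PM}_{\mathcal E}(s)$. Each $g(T)$ is the median of the three values at $T$, and monotone functions commute with medians. Hence $\theta(g)=\theta(f)$.

Finally, follow the triggers at which $\mathcal E$ is alive. By item 1, each of the at most $2m(r+1)$ components of its box changes at most $N+2$ times. Cutting at all changes, for all statements, divides the triggers into at most $2km(r+1)(N+2)+1$ segments. Within a segment, each statement has the same box wherever it is alive. By item 2, a support is determined by the segment and the set of alive statements. ∎

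### 3.2 Summaries and the automaton

Let $f$ and $g$ be partial matches of the same statement, possibly in different plans. We say that $g$ *dominates* $f$ if they have the same type and either the rule is upper and $\mathrm{st}(g)\le\mathrm{st}(f)$, or it is lower and $\mathrm{st}(g)\ge\mathrm{st}(f)$.

Let $(\mathcal E,\theta)$ belong to the support of $s$. The elements of $\mathrm{PM}_{\mathcal E}(s)$ of type $\theta$ are closed under minimum and maximum. Let $\mathrm{best}(s,\mathcal E,\theta)$ be the greatest of them for an upper rule, and the least for a lower rule. It dominates all of them. The argument for Lemma 3(1) shows that it is nondecreasing in $s$.

**Definition 7 (Summary for a rule).** The *record* of $s$ is the function that maps each $(\mathcal E,\theta)$ in its support to the stamp of $\mathrm{best}(s,\mathcal E,\theta)$. A trigger is *critical* if, among the triggers with its support, it is the earliest (upper rule) or the latest (lower rule). The *summary of $w$ for the rule* consists of the record of $\infty$ and the set of records of the critical triggers.

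A critical trigger is the hardest one to serve among those with its support. Indeed, if $c$ is critical and has the same support as $s$, then
$$\mathrm{best}(s,\mathcal E,\theta)\ \text{ dominates }\ \mathrm{best}(c,\mathcal E,\theta).\tag{1}$$

Consistent partial plans are recognized by a deterministic automaton $\mathcal V$ with $2^{\mathrm{poly}}$ states. It stores the value and the capped age of each open token. We let it have one rejecting sink and an initial state that is never revisited. The *summary* of a word is the state reached by $\mathcal V$, together with the summaries for all rules if the word is a nonempty consistent partial plan.

**Lemma 4.** *If $w$ and $w'$ have the same summary, then for every word $z$, $wz$ satisfies the rules if and only if $w'z$ does.*

*Proof.* Suppose that $wz$ satisfies the rules. Then $\mathcal V$ accepts $w'z$. If $w$ is empty then so is $w'$, so assume that both are nonempty.

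We first show how to transfer a match. Let $F$ be a match in $wz$ with truncation $f$, and let $g$ be a partial match in $w'$ that dominates $f$. Having the same type, $f$ and $g$ are finite on the same set $M$ of terms. Let $F'$ equal $g$ on $M$ and $F-|w|+|w'|$ elsewhere. We claim that $F'$ is a match in $w'z$.

Conditions on two terms of $M$ hold because of $g$. Conditions on two terms outside $M$ concern only $z$, and hold because of $F$. If a name has just one term in $M$, that term is its start. Both $f$ and $g$ then select the open token of its variable, which ends at the same position of $z$ in both words.

If an atom from $T$ to $T'$ has just one term in $M$, that term is $T$. The difference measured by $\lambda_i$ is $\mathrm{age}_i(f(T))+\Delta$ under $F$, and $\mathrm{age}_i(g(T))+\Delta$ under $F'$, for the same $\Delta\ge0$. There are three cases.

- For a fixed inequality, the two ages are equal or both exceed $N$, so its truth value is the same.
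- For a variable upper inequality, $\mathrm{age}_0(f(T))\le B$. Domination gives $\mathrm{age}_0(g(T))\le\mathrm{age}_0(f(T))$.
- For a variable lower inequality, domination gives $\mathrm{age}_0(g(T))\ge\min(\mathrm{age}_0(f(T)),B+1)$.

In each case the inequality holds under $F'$, which proves the claim.

Now consider a trigger of $w'z$ that lies in $z$. The corresponding trigger of $wz$ has a match, whose truncation $f$ belongs to some $\mathrm{PM}_{\mathcal E}(\infty)$. The records of $\infty$ agree, so $\mathrm{best}(\infty,\mathcal E,\theta(f))$, taken in $w'$, dominates $f$. The claim gives the required match. Triggerless rules are handled in the same way.

Finally, let $s'$ be a trigger in $w'$. Let $c'$ be the critical trigger with the same support, and let $c$ be a critical trigger of $w$ with the same record as $c'$. Take a match for $c$ in $wz$, with statement $\mathcal E$ and truncation $f$ of type $\theta$. By (1), $\mathrm{best}(s',\mathcal E,\theta)$ dominates $\mathrm{best}(c',\mathcal E,\theta)$. The latter has the same type and stamp as $\mathrm{best}(c,\mathcal E,\theta)$, which dominates $f$. The claim gives a match for $s'$.

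Thus $w'z$ satisfies the rules. The converse is symmetric. ∎

The automaton $\mathcal A$ is built by a breadth-first search. Each state $q$ is a summary, stored with a word $w_q$ that has this summary. The initial state is the summary of the empty word. The successor of $q$ on a letter $A$ is the summary of $w_qA$, and if this state is new then $w_qA$ becomes its word. A state $q$ is final if $w_q$ satisfies the rules.

By Lemma 4 and induction, every word leading to $q$ has the same satisfying continuations as $w_q$. Hence $\mathcal A$ accepts exactly the plans that satisfy the rules.

If there are $Q$ states, each $w_q$ is shorter than $Q$. A summary can be computed by examining at most $(Q+1)^m$ functions per statement. The construction therefore takes $(2Q)^{\mathrm{poly}}$ operations on integers of polynomial length in the input, $\log Q$ and $\log(B+2)$.

### 3.3 The size of the automaton

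One more lemma is needed for the sharp bound without parameters. Call a trigger *old* if it precedes the last $2m(N+1)$ positions of $w$.

**Lemma 5.** *Suppose that there are no parameters. As $s$ ranges over the old triggers at which a statement $\mathcal E$ is alive, $\mathrm{lo}(s)$ takes at most $2m$ types, and so does $\mathrm{hi}(s)$.*

*Proof.* Suppose that more than $2m$ of the functions $\mathrm{lo}(s)$ have pairwise different types. Divide the last $2m(N+1)$ positions into $2m$ blocks of length $N+1$. Each function avoids at least half of the blocks, so some block $I$ is avoided by more than $m$ of them.

For each of these, consider the set of terms mapped before $I$. These sets are nonempty, and they form a chain by Lemma 3(1). Hence two of the functions, $f=\mathrm{lo}(s)$ and $f'=\mathrm{lo}(s')$ with $s<s'$, give the same set $M$.

Using one of $f,f'$ on $M$ and the other outside $M$ gives a partial match. Only the conditions that involve both $M$ and its complement need checking.

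- A name with just its start in $M$ denotes the token that covers $I$. This is the same token for $f$ and $f'$.
- By (M2), no atom goes from outside $M$ into $M$.
- An atom from $M$ to its complement spans more than $N$ time units. Its lower inequalities therefore hold, and by (M3) for $f$ it has no upper inequality.

In particular, the function equal to $f'$ on $M$ and to $f$ elsewhere belongs to $\mathrm{PM}_{\mathcal E}(s')$. Minimality gives $f'\le f$ outside $M$. Since $f\le f'$, they agree there. On $M$ all ages exceed $N$. So $f$ and $f'$ have the same type, a contradiction.

The proof for $\mathrm{hi}$ is the same, using the opposite combination and maximality at $s$. ∎

**Theorem 1 (Size of the automaton).** *The partial plans that satisfy a set of rules are recognized by a deterministic automaton whose size and construction time are at most*

1. *$(\|\nu\|+2)^{2^{\mathrm{poly}}}$, under any one-sided reading $(\nu,\kappa)$;*
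2. *$2^{\mathrm{poly}\cdot(N+2^k)}$, if there are no parameters.*

*Proof.* It remains to count summaries.

For item 1, a statement has at most $(N+3)^{m(r+1)}=2^{\mathrm{poly}}$ types and $(B+3)^m$ stamps. There are thus $(B+2)^{2^{\mathrm{poly}}}$ possible records. By Lemma 3, a summary contains only $2^{\mathrm{poly}}$ of them.

For item 2, stamps are determined by types. The summary for a rule is therefore determined by the support of $\infty$ and the set of supports of the triggers. By Lemma 3(2), the three pieces of data below suffice. We use the fact that a monotone sequence of length $j$, with values in $\{-1,\dots,N+1\}$, can be written in $O(j+N)$ bits.

*The sets $\Theta_{\mathcal E}$.* Each is closed under minimum and maximum. Let $\theta_{T,j}$ be its least element whose $T$-component is at least $j$, if there is one. A vector $\theta$ belongs to $\Theta_{\mathcal E}$ exactly when all the $\theta_{T,\theta(T)}$ exist and their maximum is $\theta$. For fixed $T$, the vector $\theta_{T,j}$ is defined on an initial segment of values $j$ and is nondecreasing in $j$. So $m^2$ monotone sequences, or $O(m^2N)$ bits, describe $\Theta_{\mathcal E}$.

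*The triggers that are not old, and $\infty$.* We list these $O(mN)$ positions as a bit vector. For each statement, we record where it is alive and the $2m$ monotone sequences that form its boxes. This takes $O(m^2N)$ bits per statement.

*The old triggers.* By Lemmas 3(1) and 5, they split into at most $4km$ segments in which each statement has the same box wherever it is alive. For each segment we record these boxes, in $O(km\log N)$ bits. We also record which sets of statements occur as the alive set of some trigger in the segment, in $2^k$ bits.

The total is $O(k^2m^2N+km2^k)$ bits per rule. ∎

Both terms in the exponent are necessary. The second half of the next proof is a quantitative form of the obstacle caused by disjunctions in [6].

**Theorem 2 (Lower bound).** *For all $N,k\ge2$ there is a set of rules without parameters, of size polynomial in $k$ and $\log N$, with constants at most $N$ and at most $k$ statements per rule, for which every deterministic automaton has at least $\max\big(2^{N-1},2^{\binom{k}{\lfloor k/2\rfloor}}\big)$ states.*

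*Proof.* All variables have values $0$ and $1$, arbitrary transitions, and tokens of duration one. The rules are
$$a[x=1]\to\exists b[y=1].\ \mathsf{start}(a)\le_{[N,N]}\mathsf{start}(b),$$
$$a[x'=1]\to\bigvee_{i=1}^k\exists b[y_i=1]\,c[z_i=1].\ \mathsf{start}(a)=\mathsf{start}(b)\land\mathsf{start}(a)\le\mathsf{start}(c).$$
Below, unspecified values are $0$, and every continuation finishes by ending all tokens.

For $U\subseteq\{0,\dots,N-2\}$, take the prefix of length $N$ with $x=1$ at the times in $U$. The continuation with $y=1$ at the times in $N+U_0$ is accepted exactly when $U\subseteq U_0$. So these $2^{N-1}$ prefixes reach different states.

For a family $\mathcal F$ of subsets of $\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$, take a prefix with one step for each $U\in\mathcal F$. In that step $x'=1$, and $y_i=1$ for $i\in U$. Append one step in which all values are $0$. Given $U_0$ of size $\lfloor k/2\rfloor$, continue by setting $z_i=1$ for $i\notin U_0$. The result is accepted exactly when $U_0\notin\mathcal F$. So different families reach different states. ∎

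Since $\binom{k}{\lfloor k/2\rfloor}\ge2^k/(k+1)$, the exponent in Theorem 1(2) is optimal up to its polynomial factor. The detailed count in [1] has no term like $2^k$ in the exponent. It would be singly exponential for the second rule above, so it cannot hold as stated. We have used nothing from that construction.

## 4 Controller synthesis

We now use the automata to solve games in which the players choose the ticks. A single such game will decide infinitely many valuations at once.

### 4.1 From the automata to the arena

Let $G$ be polarized. Consider a reading $(\nu,\kappa)$ in which each $P_i$ has a single owner and the parameters valued by $\nu$ also have a single owner. By Definition 4, this reading is one-sided for both $\mathcal S$ and $\mathcal D$.

**Definition 8 (Ticked game).** The game $G[\nu,\kappa]$ extends the unit game as follows. Before each ending round, for $i=1,\dots,r$, the owner of $P_i$ decides whether the new letter carries tick $i$.

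If some tick occurs only finitely often and $i$ is the least such tick, then the owner of $P_i$ loses. Otherwise, Charlie wins if and only if the play is good under $(\nu,\kappa)$.

This game has a finite arena. A letter is *finished* when every variable has an open token. A node stores:

- the states of the automata for $\mathcal S$ and $\mathcal D$ after the finished letters;
- the open tokens, the part of the current letter chosen so far, and whose turn it is;
- two flags, telling whether some plan so far has satisfied $\mathcal S$, respectively $\mathcal D$.

After each round, the flags are updated by tentatively feeding the current letter to the automata. The automata advance when the letter is finished.

Each flag changes at most once. So the winner depends only on which of $r+1$ disjoint sets of nodes are visited infinitely often. For each $i$, one set holds the nodes that follow the emission of tick $i$. The last holds the nodes that follow Charlie's move in an ending round and whose flags indicate a good play.

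We use the standard solution of Muller games by latest appearance records [17]. Consider a game on $Q$ nodes, without dead ends, whose winner depends only on which of $c$ disjoint sets are visited infinitely often. One of the players has a winning strategy with $2^{c^{O(1)}}$ memory states. The winner and such a strategy can be computed in time $(2Q)^{c^{O(1)}}$.

Call a pair of a node and a memory state a *configuration*. By Theorem 1(1), there is a number $e=2^{\mathrm{poly}}$, computable from the size of $G$, such that
$$\text{the winner of }G[\nu,\kappa]\text{ has a winning strategy with at most }(\|\nu\|+2)^e\text{ configurations.}\tag{2}$$
This strategy can be computed in time $(\|\nu\|+2)^{2^{\mathrm{poly}}}$. When there are no parameters, Lemma 1 and Theorem 1(2) already give the following.

**Corollary 1.** *For a game without parameters, one can decide whether Charlie has a winning strategy, and build a finite-state one if so, in time $2^{\mathrm{poly}\cdot(N+2^k)}$.*

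### 4.2 Computing the winning valuations and strategies

A *controller* is a finite-state machine that chooses Charlie's moves, reading Eve's moves and the signals of some timers. A *timer* of period $\pi$ signals at the positive multiples of $\pi$.

**Lemma 6.** *Let player $X$ win $G[\nu,\kappa]$ by a strategy with at most $C$ configurations. Let $\mu$ be a valuation of $P_1\cup\dots\cup P_r$. Let $h_i$ be one plus the largest value under $\mu$ of an opponent's parameter in $P_1\cup\dots\cup P_{i-1}$, with $h_i=1$ if there is none. Suppose that*
$$\mu(p)\ge2Ch_i\qquad\text{whenever $p\in P_i$ and $X$ owns $P_i$.}$$
*Then Charlie has a winning strategy in $G(\nu\cup\mu)$ if and only if $X$ is Charlie. In that case, his strategy in the ticked game serves as a controller, with a timer of period $1+\max\mu(P_j)$ for each set $P_j$ of Eve.*

*Proof.* Player $X$ follows the given strategy in the unit game of $G(\nu\cup\mu)$. Its own ticks are kept private. Each tick $j$ of the opponent is simulated by a timer of period $\pi_j=1+\max\mu(P_j)$. Every resulting play, with its ticks, is a play of $G[\nu,\kappa]$ won by $X$.

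Let $X$ own $P_i$. We claim that any $Ch_i$ consecutive positive time points include a tick $i$. Otherwise, divide them into $C$ windows of length $h_i$. Each window contains every tick $j<i$ of the opponent, since $\pi_j\le h_i$. Two of the $C+1$ configurations at the window boundaries coincide. Repeating the part between them forever gives a play that follows the strategy. In it, tick $i$ occurs finitely often, while all the opponent's ticks $j<i$ occur infinitely often. So $X$ loses this play, a contradiction.

Hence all ticks occur infinitely often. The play is therefore good under $(\nu,\kappa)$ if $X$ is Charlie, and not good under $(\nu,\kappa)$ if $X$ is Eve.

Now compare the ticked and the numerical meaning of a bound, on positions $t\le t'$.

- Let $p\in P_i$ belong to $X$. If $t'-t\ge\mu(p)$, then $(t,t']$ contains at least two ticks $i$. So the ticked upper bound implies the numerical one, and the numerical lower bound implies the ticked one.
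- Let $q\in P_j$ belong to the opponent. If $(t,t']$ contains two ticks $j$, then $t'-t>\mu(q)$. So the numerical upper bound implies the ticked one, and the ticked lower bound implies the numerical one.

Suppose that $X$ is Charlie. By Definition 4, a plan that satisfies $\mathcal S$ with ticks also satisfies it numerically. A plan that satisfies $\mathcal D$ numerically also satisfies it with ticks. So the play is good in $G(\nu\cup\mu)$.

If $X$ is Eve, both implications are reversed, and the play is not good in $G(\nu\cup\mu)$. Lemma 1 concludes the proof. ∎

We can now prove the main result. We write $\min(\nu,K)$ for the valuation obtained by lowering to $K$ every value above $K$.

**Theorem 3 (Parametric synthesis).** *Let $G$ be a polarized game, and let $\Phi$ be a query whose free parameters $Y$, if any, all have the same owner. In time $2^{2^{\mathrm{poly}}}$ one can compute a number $K\le2^{2^{\mathrm{poly}}}$, the set of valuations $Y\to\{0,\dots,K\}$ that satisfy $\Phi$, and a finite list of controllers. For every valuation $\nu$ of $Y$, the following hold.*

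1. *The valuation $\nu$ satisfies $\Phi$ if and only if $\min(\nu,K)$ does.*
2. *If $\nu$ satisfies $\Phi$, then an existentially quantified parameter can be witnessed by $0$ if Eve owns it, and by $K(1+h)$ if Charlie does. Here $h$ is the largest value of a parameter of Eve that is free or quantified earlier, or $0$ if there is none.*
3. *In that case one controller in the list, determined by $\nu$, is winning with these witnesses for all values of the universally quantified parameters. Its timers are set from the values of Eve's parameters. It has no timers if Eve has no parameters.*

*Proof.* By monotonicity, we may substitute $0$ for the existentially quantified parameters of Eve and the universally quantified parameters of Charlie. A controller that wins when one of the latter is $0$ wins for all its values. After this step, $\exists$ binds only parameters of Charlie and $\forall$ binds only parameters of Eve. Let $\kappa$ list the quantified parameters as singletons, in the order of the prefix.

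*Eliminating the quantifiers.* Let $P\subseteq Y$, and let $\nu_0$ be a valuation of $Y\setminus P$. Write $P\kappa$ for $\kappa$ with $P$ placed in front, or for $\kappa$ itself if $P$ is empty. Let $X$ win $G[\nu_0,P\kappa]$ with at most $C$ configurations. For every valuation $\mu_0$ of $P$ whose values are all at least $2C$, we claim that
$$\nu_0\cup\mu_0\text{ satisfies }\Phi\iff X\text{ is Charlie}.\tag{3}$$
Indeed, let $X$ give each of its quantified parameters a value of at least $2Ch_i$, with $h_i$ as in Lemma 6. This threshold depends only on $\mu_0$ and on parameters quantified earlier. If $X$ owns $P$, the hypothesis of Lemma 6 also holds for $P$, because $h_1=1$. So Lemma 6 applies whatever values the opponent's quantified parameters take. This establishes $\Phi$ if $X$ is Charlie, and its negation if $X$ is Eve.

*The cutoff.* Let $d=|Y|$, and define
$$K_0=0,\qquad K_{j+1}=2(K_j+2)^e,\qquad K=K_{d+1}.$$
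Since $K_{j+1}+2\le(K_j+2)^{e+2}$, we have $K\le2^{(e+2)^{d+1}}\le2^{2^{\mathrm{poly}}}$.

Given $\nu$, one of the $d+1$ disjoint intervals $(K_j,K_{j+1}]$, for $0\le j\le d$, contains none of its values. Fix the least such $j$. Let $P$ be the set of parameters with value above $K_{j+1}$, and let $\nu_0$ be the restriction of $\nu$ to the others. Then $\|\nu_0\|\le K_j$. By (2), the winner of $G[\nu_0,P\kappa]$ has a strategy with $C$ configurations, where $2C\le K_{j+1}\le K$.

Both $\nu$ and $\min(\nu,K)$ extend $\nu_0$, and both are at least $K_{j+1}$ on $P$. Item 1 follows from (3).

If $\nu$ satisfies $\Phi$, the winner is Charlie. The witnesses in item 2 meet the thresholds $2Ch_i$, since $K\ge2C$. Lemma 6 then gives items 2 and 3, with his strategy in $G[\nu_0,P\kappa]$ as the controller.

*The algorithm.* Solve $G[\nu_0,P\kappa]$ for every $P\subseteq Y$ and every $\nu_0$ with $\|\nu_0\|\le K$, and list the strategies of Charlie that are found. By (3), the games with $P=\emptyset$ tell which valuations bounded by $K$ satisfy $\Phi$. There are $(K+2)^d$ games, each solved in time $(K+2)^{2^{\mathrm{poly}}}$. The total is doubly exponential. ∎

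**Corollary 2.** *Let $G$ be polarized.*

1. *If Charlie owns all parameters, then all minimal winning valuations, and a finite-state controller for each, can be computed in doubly exponential time.*
2. *Let $\bar q$ and $\bar p$ be the parameters of Eve and of Charlie. Then $\forall\bar q\,\exists\bar p\,\mathsf{win}$ is decidable in doubly exponential time. If it holds, the linear choice $p=K(1+\max\bar q)$ works for every $p$ in $\bar p$.*

*Proof.* For item 1, apply Theorem 3 to the query $\mathsf{win}$. By the cutoff property, minimal winning valuations are bounded by $K$. Item 2 is an instance of the theorem with $Y=\emptyset$. ∎

### 4.3 Limits of the result

It remains to show that the running time and the hypotheses of Theorem 3 are justified.

**Theorem 4.**

1. *For every $n\ge1$ there is a game of size $O(n)$ with two parameters, both Charlie's, that has more than $2^{2^n}$ minimal winning valuations.*
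2. *For games with one parameter, used as both a lower and an upper bound in system rules, it is undecidable whether a winning valuation exists.*

*Proof.* Let $\mathcal M$ be a deterministic Turing machine working on $\rho-1\geq1$ cells, initially blank, between two markers $\#$. A head that tries to move onto a marker stays in place, and its state records the attempt. A halting configuration repeats forever.

Write the successive configurations, each preceded by $\#$, as a word $c_0c_1\cdots$ over an alphabet $\Gamma$. Acceptance is signalled by a symbol $\mathsf{acc}$ that is absent from the first configuration. There is a function $\varphi:\Gamma^3\to\Gamma$, independent of $\rho$, such that
$$c_i=\varphi(c_{i-\rho-1},c_{i-\rho},c_{i-\rho+1})\qquad\text{for all }i>\rho.$$

The game has no domain rules and a single variable $x$, owned by Charlie. All its values are controllable and have duration one. They are the symbols of $\Gamma$ and four new values $\mathsf{first},\mathsf{head},\mathsf{blank},\mathsf{last}$. These stand for $\#$, the initial head cell, a blank cell and $\#$, respectively. The function $T_x$ allows exactly the steps that occur in words of the form
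$$\mathsf{first}\ \mathsf{head}\ \mathsf{blank}^*\ \mathsf{last}\ \Gamma^* .$$

A triggerless system rule asks for a token $\mathsf{first}$, a token $\mathsf{last}$ starting exactly $\rho$ units after it, and a token $\mathsf{acc}$. For each $c\in\Gamma$, another system rule is triggered by the tokens with value $c$. It asks for three adjacent tokens that stand for a triple in $\varphi^{-1}(c)$, the middle one starting exactly $\rho$ units before the trigger. It has one statement for each such triple of values, and an empty disjunction is false.

The value $\mathsf{first}$ can occur only at time $0$. By induction on positions, the plans satisfying these rules spell exactly the prefixes of $c_0c_1\cdots$ that contain $\mathsf{acc}$. Charlie can build any such plan without interference, and every strategy of Eve is admissible. So Charlie wins if and only if $\mathcal M$ accepts on $\rho-1$ cells.

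For item 2, make $\rho$ a parameter. Let $\mathcal M$ simulate a given machine on the empty input, accepting if it halts and looping if space runs out. A winning valuation exists if and only if the given machine halts.

For item 1, let $\rho$ be the constant $2^n+1$. Let $\mathcal M$ be a fixed machine that counts in binary through all contents of its tape and then accepts. The first $\mathsf{acc}$ occurs at some position $j\ge2^{2^n}$. Add the system rule
$$\top\to\bigvee_{v\in V_x}\exists a[x=\mathsf{first}]\,b[x=v]\,c[x=\mathsf{acc}].\ \mathsf{start}(a)\le_{[0,p]}\mathsf{start}(b)\land\mathsf{start}(b)\le_{[0,p']}\mathsf{start}(c).$$
Charlie now wins exactly when $p+p'\ge j$. This gives $j+1$ minimal valuations. ∎

In the games of item 1, the valuation $(j,0)$ is minimal. So both the cutoff and the list of optimal valuations can be doubly exponential. Item 2 shows that polarization cannot be dropped.

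The condition on the free parameters cannot be dropped either. Replacing $[\rho,\rho]$ by $[q,p]$ in item 2 gives a polarized game with one parameter for each player. A computable cutoff for this game would decide whether some winning valuation has $p=q$, which is the halting problem.

## 5 Conclusions

We determined the size of deterministic automata for synchronization rules up to a polynomial factor in the exponent. The same construction is polynomial in the values of one-sided parameters. Combined with ticked games, this lets us solve a whole family of timeline-based games within the doubly exponential time previously known for one of them. The family must be polarized, and its free parameters must have a single owner.

Two problems are left open. Our controllers learn the bounds of the environment through their timers, and it would be useful to synthesize controllers that do not know them, as was done for Prompt-LTL in [7]. It would also be useful to update summaries symbolically, without storing representative words.
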